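# The Welfare Price of Approximate Fair Share: Beyond Continuous Thiele's Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner and Meir showed that a Continuous Thiele's Rule with Inequality Aversion $\lambda\in(0,1)$ gives every $\alpha$-cohesive group an average satisfaction of at least $\alpha^{1/\lambda}$. We ask how much utilitarian welfare this guarantee has to cost. With $m$ alternatives, the best Continuous Thiele's Rule that provides it keeps only a $\Theta(m^{-\lambda/2})$ fraction of the optimal welfare in the worst case. Outside that class, the same guarantee can be had at a loss of at most $\lambda^2(1-\lambda)^{2(1-\lambda)/\lambda}$, for any number of agents and alternatives. We find the smallest worst-case loss over all rules exactly, under approval preferences for every $\lambda\in(0,1)$, and under overlap preferences for every $\lambda\le(3-\sqrt5)/2$ and infinitely many larger values. In the remaining cases our lower bound is at least $0.83$ times our upper bound. For $\lambda=1/2$ the answer is $1/16$ in both models.

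## 1 Introduction

In distribution aggregation, $n$ agents must agree on how to split a divisible public resource among $m$ alternatives. A planner who maximizes total satisfaction may leave sizeable minorities with nothing. A planner who gives every group its proportional share may lose nearly all of the attainable welfare when $m$ is large [6, 10]. It is therefore natural to weaken proportionality gradually and ask how much welfare is recovered. We study this question for the weakening that arises from the Continuous Thiele's Rules of Wagner and Meir [12].

### 1.1 Preference Modeling

Our main model is that of [12]. Agent $i$ reports an ideal distribution $x^i$, and her satisfaction with an outcome $x$ is the *overlap* $\sum_j\min(x^i_j,x_j)$, an equivalent form of $\ell_1$ preferences [7, 8]. If $x^i$ is instead the indicator vector of a set of alternatives, the same formula gives the *approval* model of [1, 10]. We treat the two together.

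### 1.2 Fair Share and Its Cost

A *Continuous Thiele's Rule* (CTR) maximizes $\sum_i f(\pi^i)$, where $\pi^i$ is the satisfaction of agent $i$ and $f$ is increasing and strictly concave. Wagner and Meir order these rules by the *Inequality Aversion* $IAV_f(t)=-tf''(t)/f'(t)$, which runs from $0$ at the utilitarian limit to $1$ at the Nash Product Rule. Call a group $\alpha$-cohesive if it contains an $\alpha$ fraction of the agents and agrees on an $\alpha$ fraction of the budget. By [12, Theorem 9], if $\lambda\le IAV_f\le1$ then every such group has average satisfaction at least $\alpha^{1/\lambda}$. This guarantee is called **$\lambda$-AFS**, and for $\lambda=1$ it is *Average Fair Share*.

Varying $\lambda$ gives a continuum of compromises between fairness and welfare. An analysis of CTRs alone, however, cannot tell how much of their welfare loss is forced by fairness and how much is due to the form of the rule.

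#### 1.2.1 Contribution

We separate these two sources of loss. Fix $\lambda\in(0,1)$. Every CTR that satisfies $\lambda$-AFS keeps only an $O(m^{-\lambda/2})$ fraction of the optimal welfare on some profile, even if $f$ is tailored to $m$. This order is tight (Theorem 6).

In contrast, the *price* of $\lambda$-AFS, meaning the least worst-case loss over all rules and all $n$ and $m$, is smaller than $1$. With $\lambda_0=(3-\sqrt5)/2\approx0.382$, our main result (Theorem 5) bounds it by

$$
\Lambda(\lambda):=\begin{cases}\displaystyle\max_{0\le\alpha\le1/2}\ \alpha^{1/\lambda}\,\frac{1-2\alpha}{1-\alpha}, & \lambda\le\lambda_0,\\[3mm] \lambda^2(1-\lambda)^{2(1-\lambda)/\lambda}, & \lambda>\lambda_0.\end{cases}
$$

Under approval preferences the price equals $\Lambda(\lambda)$ for every $\lambda$. Under overlap preferences it equals $\Lambda(\lambda)$ for all $\lambda\le\lambda_0$ and for infinitely many larger values, including $\frac12,\frac23,\frac34,\dots$, and it is always at least $0.83\,\Lambda(\lambda)$.

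For $\lambda>\lambda_0$ the upper bound comes from a small change to the CTR with $f'(t)=t^{-\lambda}$: we put a floor under $f'$, and let the profile determine its height. For $\lambda\le\lambda_0$ we use a duality argument. That argument also identifies which weakenings of Average Fair Share are compatible with a constant fraction of the optimal welfare (Proposition 10).

### 1.3 Related Work

Besides [12], the closest work is that of Michorzewski, Peters and Skowron [10]. Under approval preferences, they show that the best welfare guarantee compatible with exact fair share axioms is $\Theta(1/\sqrt m)$, and they quantify fairness and welfare for a family of rules between the utilitarian and Nash rules. Under overlap preferences, Cembrano, Freeman, Schmidt-Kraepelin and Utke [6] show that the best guarantee compatible with exact proportionality on single-minded profiles is $2/(\sqrt m+1)$. Trade-offs within parameterized families of objectives are also studied in committee voting [9, 11] and in resource allocation [4]. Aziz et al. [2] consider multiplicative approximations of Average Fair Share. We know of no earlier determination of the price of $\lambda$-AFS over all rules.

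We borrow several ideas. Lemma 2 is the first-order argument for fair share of [1, 12], stated for general weights. Our lower bound starts from the familiar profile with one large group and many small ones [9, 10], and lets the small groups intersect. Meeting the fairness demands and spending what remains on welfare is also the idea behind the completion methods of Brill and Peters [5].

## 2 Preliminaries

We follow the notation of [12]. The agents are $[n]$, the alternatives are $[m]$, and an *allocation* is a point of $\Delta^m=\{x\in\mathbb R^m_+ : |x|=1\}$, where $|x|=\sum_jx_j$. The symbol $\cap$ denotes the coordinatewise minimum of vectors. A *profile* is a tuple $(x^1,\dots,x^n)$. In the *overlap model* $x^i\in\Delta^m$, and in the *approval model* [3] $x^i\in\{0,1\}^m\setminus\{0\}$. A profile of unit vectors is *single-minded* and belongs to both models. Statements that name no model hold in both.

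The *satisfaction* of agent $i$ is $\pi^i_x=|x^i\cap x|\in[0,1]$, a concave function of $x$. For a vector $h$ indexed by agents we write $E[h]=\frac1n\sum_ih_i$. Products of such vectors are taken agent by agent, and $\mathbf 1_s$ is the indicator of $s\subseteq[n]$. The (average) *welfare* and the *welfare loss* of $x$ are

$$W(x)=E[\pi_x],\qquad \mathbf{WL}(x)=1-\frac{W(x)}{W^*},\qquad\text{where } W^*=\max_{y\in\Delta^m}W(y).$$

Unless stated otherwise, $0<\lambda<1$, and we write

$$p=\frac1\lambda,\qquad \varphi(t)=t^{p-1}(1-t),\qquad \ell=\max_{[0,1]}\varphi=\lambda(1-\lambda)^{p-1}.$$

The only critical point of $\varphi$ in $(0,1)$ is $1-\lambda$. For $\lambda>\lambda_0$ we have $\Lambda(\lambda)=\ell^2$.

### 2.1 Aggregation Rules and Their Properties

An *aggregation rule* assigns an allocation to every profile. It has a property if all its outputs do. A set $s\subseteq[n]$ is *$\alpha$-cohesive*, for $\alpha>0$, if $|s|/n\ge\alpha$ and $|\bigcap_{i\in s}x^i|\ge\alpha$.

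- *Efficiency* (**EFF**): no allocation raises the satisfaction of one agent without lowering that of another.
- *Average Fair Share with guarantee $g$* (**$g$-AFS**): for every $\alpha$, every $\alpha$-cohesive set $s$ has $\frac1{|s|}\sum_{i\in s}\pi^i_x\ge g(\alpha)$. The case $g(\alpha)=\alpha$ is **AFS**, and the case $g(\alpha)=\alpha^{1/\lambda}$ is **$\lambda$-AFS**.

**Definition 1.** The *price* $P(g)$ is the supremum, over all $n$, $m$ and profiles, of the least welfare loss of a $g$-AFS allocation. We write $P(\lambda)$ for the price of $\lambda$-AFS.

**Definition 2 ([12]).** Let $f$ be increasing, strictly concave and twice differentiable on $(0,1]$, with $f(0)=\lim_{t\downarrow0}f(t)$. The *Continuous Thiele's Rule* $T_f$ outputs a maximizer of $E[f(\pi_x)]$.

## 3 Calibrated Thiele's Rules

### 3.1 Optimal Allocations

Given positive weights $w=(w_i)_{i\in[n]}$, we say that $x$ is *$w$-optimal with value $Q$* if $Q=E[w\pi_x]\ge E[w\pi_y]$ for all $y\in\Delta^m$.

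**Lemma 1.**

1. *If $x$ is $w$-optimal with value $Q$, then $E[w]\le mQ$. Moreover, $E[w\mathbf 1_s]\le Q$ for every nonempty $s$ whose average satisfaction is less than $|\bigcap_{i\in s}x^i|$.*
2. *Let $f$ be increasing, concave and differentiable on $(0,1]$, with $f'>0$ and $f'(t)\to\infty$ as $t\downarrow0$. If $x$ maximizes $E[f(\pi_x)]$, then every $\pi^i_x$ is positive and $x$ is $w$-optimal for $w_i=f'(\pi^i_x)$.*

*Proof.* (1) The uniform allocation gives every agent at least $1/m$, so $E[w]/m\le Q$.

For $s$ as stated, some alternative $j$ has $x^i_j>x_j$ for all $i\in s$. Otherwise every member would have satisfaction at least $|\bigcap_{i\in s}x^i|$. Move to $(1-\varepsilon)x+\varepsilon e_j$, where $e_j$ is the $j$-th unit vector and $\varepsilon>0$ is small. Every agent now has at least $(1-\varepsilon)\pi^i_x$, and every member of $s$ has at least $(1-\varepsilon)\pi^i_x+\varepsilon$. Hence $(1-\varepsilon)Q+\varepsilon E[w\mathbf 1_s]\le Q$.

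(2) Suppose some agent has zero satisfaction, and move an $\varepsilon$ fraction of the way to the uniform allocation. She gains at least $f(\varepsilon/m)-f(0)$, which for small $\varepsilon$ exceeds the $O(\varepsilon)$ that the others can lose. So all satisfactions are positive. For any $y$, concavity of satisfaction and optimality of $x$ give $E[f((1-\varepsilon)\pi_x+\varepsilon\pi_y)]\le E[f(\pi_x)]$. Differentiating at $\varepsilon=0$ proves the claim. ∎

**Lemma 2.** *Let $0<\lambda\le1$. If $x$ is $w$-optimal with value $Q\le1$ and $w_i\ge(\pi^i_x)^{-\lambda}$ for all $i$, then $x$ satisfies $\lambda$-AFS.*

*Proof.* Let $s$ be $\alpha$-cohesive with average satisfaction $u$. If $u\ge\alpha$ we are done. Otherwise, Lemma 1 and the convexity of $t^{-\lambda}$ give $1\ge E[w\mathbf 1_s]\ge\alpha u^{-\lambda}$. ∎

In particular, the Nash Product Rule satisfies AFS, since there $w_i=1/\pi^i_x$ and $Q=1$.

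### 3.2 The Rule and Its Axiomatic Properties

For $f'(t)=t^{-\lambda}$ the value is $Q=E[\pi_x^{1-\lambda}]$. When most agents have low satisfaction, this is far below the value $1$ that Lemma 2 permits. We use the slack to raise the weights of the better-off agents.

**Definition 3 (Calibrated Thiele's Rule).** For $\beta\in(0,1]$, let $f_\beta(0)=0$ and
$$f_\beta'(t)=\max\{t^{-\lambda},\,1/\beta\}.$$
An allocation $x$ is *calibrated* if, for some $\beta\in(0,1]$, it maximizes $E[f_\beta(\pi_x)]$ and
$$Q(\beta,x):=E\big[\max\{\pi_x^{1-\lambda},\,\pi_x/\beta\}\big]=1.$$
The rule $C_\lambda$ outputs any calibrated allocation.

Thus $f_\beta$ has Inequality Aversion $\lambda$ below the satisfaction level $\beta^p$, and none above it.

**Proposition 3.** *Every profile has a calibrated allocation, and $C_\lambda$ satisfies EFF and $\lambda$-AFS.*

*Proof.* Let $X_\beta$ be the nonempty convex set of maximizers of $E[f_\beta(\pi_x)]$. By Lemma 1, each $x\in X_\beta$ is $w$-optimal for $w_i=f'_\beta(\pi^i_x)$, with value $Q(\beta,x)$.

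Let $I_-$ be the set of $\beta\in[1/m,1]$ for which some $x\in X_\beta$ has $Q(\beta,x)\le1$. Define $I_+$ likewise with $Q(\beta,x)\ge1$. The two sets cover the interval. They are closed, because $\Delta^m$ is compact and both the objective and $Q$ are jointly continuous in $(\beta,x)$. We have $1\in I_-$ since satisfactions are at most $1$. We have $1/m\in I_+$ since there $Q\ge E[w]/m\ge1$. Hence some $\beta$ lies in both sets, and then $Q(\beta,\cdot)$ takes the value $1$ on the convex set $X_\beta$.

EFF holds because $f_\beta$ is strictly increasing, and $\lambda$-AFS follows from Lemma 2. ∎

## 4 Utilitarian Welfare vs. Fair Share

We begin with an example of what calibration changes.

**Example 4.** Let $\lambda=1/2$. In a single-minded profile, four agents support alternative $1$, and $64$ further alternatives have one supporter each. The optimal total satisfaction is $4$.

The CTR with $f(t)=\sqrt t$ funds each alternative in proportion to the square of its support. So $x_1=1/5$, the total satisfaction is $8/5$, and the loss is $3/5$.

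However, $\lambda$-AFS only asks that each lone agent receive $68^{-2}$. Giving her exactly this, and the rest to alternative $1$, is calibrated with $\beta=4/68$. The loss is $3/289\approx0.01$.

*Remark.* Corollary 8 in the arXiv version of [12] states that on single-minded profiles a CTR with $IAV_f\le\lambda$ loses at most $\lambda/(\lambda+1)$. Example 4 contradicts this. The step that fails is the estimate $\sum_j(1-x_j^\lambda)x_j\le\lambda/(\lambda+1)$, which is false when the budget is spread over many small coordinates. We use none of the welfare bounds of [12].

Our main result is the following.

**Theorem 5.** *Let $0<\lambda<1$. In the approval model, $P(\lambda)=\Lambda(\lambda)$. In the overlap model, $P(\lambda)\le\Lambda(\lambda)$, with equality if*

- *$\lambda\le\lambda_0$, or*
- *$\lambda>\lambda_0$ and $\lambda/(1-\lambda)^2$ is a rational number with denominator at most $(1-\lambda)^{-2}$.*

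*For every $\lambda>\lambda_0$, the overlap model has*
$$P(\lambda)\ge\Big(1-\frac{0.7\,(1-\lambda)^7}{\lambda^2}\Big)\Lambda(\lambda)\ge0.83\,\Lambda(\lambda).$$

For $\lambda=1-1/r$ with an integer $r\ge2$, the number $\lambda/(1-\lambda)^2=r(r-1)$ is an integer. Table 1 therefore lists the price in both models.

| $\lambda$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ | $99/100$ |
|---|---|---|---|---|---|---|---|
| $P(\lambda)$ | $0.009$ | $0.021$ | $1/16$ | $4/27$ | $0.223$ | $0.486$ | $0.893$ |

*Table 1. The price of $\lambda$-AFS. Decimals are rounded.*

Section 4.1 shows that CTRs cannot come close to these values. The lower bounds of Theorem 5 are proved in Section 4.2. Its upper bounds are Theorem 8, for $\lambda>\lambda_0$, and Theorem 12, for $\lambda\le\lambda_0$.

### 4.1 Welfare Loss of CTRs

**Theorem 6.** *Fix $\lambda\in(0,1)$ and $m$ with $m^\lambda\ge2$, and let $k=\lfloor\sqrt{m^\lambda-1}\rfloor$.*

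1. *If $T_f$ satisfies $\lambda$-AFS on all single-minded profiles with $m$ alternatives, then on one of them its output has $W(x)<\frac2kW^*$.*
2. *For some $f$, depending on $m$ and $\lambda$, the rule $T_f$ satisfies $\lambda$-AFS and $W(x)\ge\frac17m^{-\lambda/2}\,W^*$ on all profiles with $m$ alternatives.*

*Proof.* (1) On a single-minded profile, $\lambda$-AFS forces $T_f$ to fund every supported alternative, and optimality forces it to fund no other. If $n_j$ agents support $j$, the quantity $n_jf'(x_j)$ is therefore the same for all supported $j$.

First let one alternative have one supporter, and let $k$ others have $k$ supporters each. The lone agent receives some $u\ge(k^2+1)^{-p}\ge1/m$, and the $k$ other alternatives share the rest equally. Hence
$$f'(1/m)\ge f'(u)=kf'\Big(\frac{1-u}k\Big)>kf'(1/k).$$

Now let alternative $1$ have $k$ supporters, and let every other alternative have one. If $x_1\ge1/k$, then some $j\ne1$ has $x_j\le1/m$, and so $f'(x_j)>kf'(1/k)\ge kf'(x_1)$, a contradiction. Thus the total satisfaction is $kx_1+1-x_1<2$, whereas $k$ is attainable.

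(2) Let $\tau=m^{-\lambda}$, $f(0)=0$ and
$$f'(t)=t^{-\lambda}+\frac{1-t^{1-\lambda}}{t+\tau}.$$
This derivative is positive, smooth and strictly decreasing on $(0,1]$. It satisfies $f'(t)\ge t^{-\lambda}$ and $tf'(t)\le1$, so Lemmas 1 and 2 give $\lambda$-AFS.

Let $x$ be the output, with weights $w$ and value $Q$, and let $y$ maximize welfare. Split the agents according to whether their satisfaction is below $\frac1{2m}$. By Lemma 1,
$$Q\le\frac{E[w]}{2m}+f'\Big(\frac1{2m}\Big)W(x)\le\frac Q2+\frac3\tau W(x).$$
Since $f'(t)\ge1/(t+\tau)$, the Cauchy–Schwarz inequality gives
$$Q\ge E\Big[\frac{\pi_y}{\pi_x+\tau}\Big]\ge\frac{(W^*)^2}{E[\pi_y(\pi_x+\tau)]}\ge\frac{(W^*)^2}{W(x)+\tau W^*}.$$
So $\rho=W(x)/W^*$ satisfies $6\rho(\rho+\tau)\ge\tau$. As $\tau\le\sqrt\tau$, this forces $\rho\ge\sqrt\tau/7$. ∎

### 4.2 Lower Bounds for All Rules

**Lemma 7.** *Let $q\ge d\ge1$ be integers and let $\alpha>0$ be rational, with $\beta:=1-q\alpha/d\ge\alpha$. In the overlap model assume also that $\alpha\le1/d$. Then on some profile every $g$-AFS allocation has*
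$$\mathbf{WL}(x)\ge\frac{g(\alpha)}\alpha\,(1-\beta)\Big(1-\frac\alpha\beta\Big).$$

*Proof.* The alternatives are $0,1,\dots,q$, and $1,\dots,q$ are arranged in a cycle. A $\beta$ fraction of the agents is single-minded on $0$. The others form a set $B$, divided into $q$ blocks of $\alpha n/d$ agents each. Block $r$ supports the $d$ consecutive alternatives of the cycle that start at $r$. In the approval model it approves them, and in the overlap model it assigns $1/d$ to each.

The supporters of an alternative on the cycle form an $\alpha$-cohesive set of $\alpha n$ agents, and every agent of $B$ lies in $d$ of these $q$ sets. Summing their guarantees gives
$$E[\mathbf 1_B\pi_x]\ge\frac qd\,\alpha g(\alpha)=(1-\beta)g(\alpha).$$
On the other hand, $E[\mathbf 1_B\pi_x]\le\alpha(1-x_0)$. Therefore $1-x_0\ge(1-\beta)g(\alpha)/\alpha$. Finally, $W(x)\le\beta-(\beta-\alpha)(1-x_0)$ and $W^*\ge\beta$. ∎

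*Proof of the lower bounds in Theorem 5.* For $g(\alpha)=\alpha^p$, the resulting bound on $P(\lambda)$ extends to irrational $\alpha$ by approximation from below. Taking $q=d=1$ and maximizing over $\alpha\le1/2$ settles the case $\lambda\le\lambda_0$.

Let $\lambda>\lambda_0$, and put $t=1-\lambda$, $\alpha=t^2$ and $\kappa=\lambda/t^2$. The condition $\lambda>\lambda_0$ is equivalent to $\kappa>1$. Since $(1-\beta)(1-t^2/\beta)=\lambda^2-(\beta-t)^2/\beta$, Lemma 7 gives
$$P(\lambda)\ge\Lambda(\lambda)\Big(1-\frac{(\beta-t)^2}{\beta\lambda^2}\Big),\qquad\text{where }\ \beta-t=\alpha\Big(\kappa-\frac qd\Big).$$
In the approval model we let $q/d\to\kappa$. In the overlap model we may take $q/d=\kappa$ whenever $\kappa$ has a denominator $d\le1/\alpha$.

For general $\lambda>\lambda_0$, take $d=\lfloor1/\alpha\rfloor$ and let $q\ge d$ be an integer nearest to $d\kappa$. As $t<0.6181$, we have $d\ge2$ and hence $d\ge\frac2{3\alpha}$. So $|\beta-t|\le\frac\alpha{2d}\le\frac34t^4$, and $\beta\ge0.82\,t>\alpha$. It follows that
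$$\frac{(\beta-t)^2}{\beta\lambda^2}\le\frac{0.7\,t^7}{\lambda^2}<0.17.\qquad∎$$

For $\lambda=1/2$ the worst case has just four single-minded agents, with supports $(2,1,1)$.

### 4.3 Welfare Loss of the Calibrated Rule

**Theorem 8.** *For every $\lambda\in(0,1)$, every calibrated allocation $x$ has*
$$\mathbf{WL}(x)\le\ell^2=\lambda^2(1-\lambda)^{2(1-\lambda)/\lambda}.$$

*Proof.* Let $\beta$ be the parameter of $x$ and let $y$ maximize welfare. Write $u_i=\pi^i_x$, $v_i=\pi^i_y$ and $\eta_i=f_\beta'(u_i)-1/\beta\ge0$. By Lemma 1 and calibration, $x$ is optimal for the weights $\eta_i+1/\beta$, with value $1$. Thus
$$E[\eta u]=1-\frac{W(x)}\beta,\qquad E[\eta v]\le1-\frac{W^*}\beta.\tag{1}$$

Put $M=\ell\beta^{p-1}<1$ and $N=M\max\{0,\,1-(1-M)/\beta\}$. We claim that every agent has
$$\eta_iu_i\le M\qquad\text{and}\qquad\eta_i(u_i-1+M)\le N.$$
This is clear if $\eta_i=0$. Otherwise $u_i=(\beta t)^p$ for some $t\in(0,1)$, so $\eta_iu_i=\beta^{p-1}\varphi(t)\le M$. In this case also $u_i\le\beta$, so $\eta_i(u_i-1+M)=\eta_iu_i\big(1-(1-M)/u_i\big)\le N$.

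Multiply the two inequalities by $1-v_i$ and $v_i$ respectively, and add:
$$\eta_iu_i-(1-M)\eta_iv_i\le M(1-v_i)+Nv_i.$$
Averaging over the agents and using (1),
$$M-\frac{W(x)-(1-M)W^*}\beta\le M-(M-N)W^*.$$
This rearranges to
$$\mathbf{WL}(x)\le M(1-\beta)+\beta N=M\max\{1-\beta,\,M\}.$$
Both $M(1-\beta)=\ell\varphi(\beta)$ and $M^2$ are at most $\ell^2$. ∎

### 4.4 General Fair Share Guarantees

The bound $\ell^2$ corresponds to a leading group of share $1-\lambda$ and separate groups of share $(1-\lambda)^2$. For $\lambda<\lambda_0$ the electorate has no room for even one of the latter. To obtain the exact price there, we study the best fair allocation directly. The first steps apply to any guarantee $g$ that is nondecreasing, with $0\le g(\alpha)<\alpha$ on $(0,1)$ and $g(1)\le1$.

If $W^*=1$, some allocation satisfies everyone fully and the loss is zero. Assume therefore that $W^*<1$. Then no set is $1$-cohesive. For nonempty $s\subseteq[n]$ write
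$$\sigma_s=|s|/n,\qquad\alpha_s=\min\Big\{\sigma_s,\ \Big|\bigcap_{i\in s}x^i\Big|\Big\}<1.$$
Let $x$ maximize welfare subject to $g$-AFS, that is, subject to $E[\mathbf 1_s\pi_x]\ge\sigma_sg(\alpha_s)$ for all $s$ with $\alpha_s>0$. The Nash allocation is feasible. The problem becomes a linear program once each term $\min(x^i_j,x_j)$ is replaced by a variable bounded above by both arguments.

By linear programming duality there are multipliers $\mu_s\ge0$, positive only on tight constraints, such that $x$ is optimal for the weights
$$1+z_i,\qquad\text{where } z_i=\sum_{s\ni i}\mu_s.$$
Its value is
$$Q=W(x)+D,\qquad\text{where }D=E[z\pi_x],$$
and $Q\ge W^*$. Call $s$ *active* if $\mu_s>0$. If no set is active then $\mathbf{WL}(x)=0$, so we assume that some set is. All sums and maxima over $s$ below range over active sets. Tightness gives
$$E[\mathbf 1_s\pi_x]\le\sigma_sg(\sigma_s)\ \text{ for active }s,\qquad D\le\sum_s\mu_s\sigma_sg(\sigma_s).\tag{2}$$

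The next lemma controls the multipliers however the active sets intersect.

**Lemma 9.** *Every active $s$ has $\sigma_s<Q$, and every $h\in[0,1]^n$ satisfies*
$$\sum_s\mu_s\frac{E[\mathbf 1_sh]^2}{Q-\sigma_s}\le E[h].$$

*Proof.* An active set has average satisfaction $g(\alpha_s)<\alpha_s$. Lemma 1 thus gives $0<E[\mathbf 1_sz]\le Q-\sigma_s$. Since $z$ is positive on $s$ and $h^2\le h$, the Cauchy–Schwarz inequality gives
$$E[\mathbf 1_sh]^2\le E[\mathbf 1_sz]\cdot\frac1n\sum_{i\in s}\frac{h_i^2}{z_i}\le(Q-\sigma_s)\cdot\frac1n\sum_{i\in s}\frac{h_i}{z_i}.$$
Multiply by $\mu_s/(Q-\sigma_s)$ and sum over $s$. Each agent with $z_i>0$ contributes $h_i/n$ to the right-hand side, and the others contribute nothing. ∎

Taking $h=1$ and using (2), we find an active set whose share $\sigma$ satisfies
$$D\le\frac{g(\sigma)}\sigma\,(Q-\sigma).\tag{3}$$

**Proposition 10.** *For every $g$ as above,*
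$$\limsup_{\alpha\downarrow0}\frac{g(\alpha)}\alpha\ \le\ P(g)\ \le\ \sup_{0<\alpha\le1}\,(1-\alpha)\frac{g(\alpha)}\alpha.$$
*In particular, $P(g)<1$ if and only if $\limsup_{\alpha\downarrow0}g(\alpha)/\alpha<1$.*

*Proof.* By (3), together with $Q\ge W^*$ and $W^*\le1$,
$$W(x)=Q-D\ge Q\Big(1-\frac{g(\sigma)}\sigma\Big)+g(\sigma)\ge W^*\Big(1-(1-\sigma)\frac{g(\sigma)}\sigma\Big).$$
For the lower bound, apply Lemma 7 with $d=1$ and $q=\lfloor(1-\sqrt\alpha)/\alpha\rfloor$. As $\alpha\downarrow0$, both $\beta$ and $\alpha/\beta$ tend to $0$. Since $g$ is monotone, restricting to rational $\alpha$ does not change the limit superior. The last claim follows because $(1-\alpha)g(\alpha)/\alpha\le1-\alpha$. ∎

### 4.5 Small Values of $\lambda$

We keep the setting of Section 4.4, now with $g(\alpha)=\alpha^p$ and $\lambda\le\lambda_0$, so that $p>2.6$. We first show that very large sets are never active.

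**Lemma 11.** *We have $Q<1$, and every active $s$ has $\sigma_s\le2/3$.*

*Proof.* Let $\delta=1-W(x)>0$, so that $Q=1-\delta+D$. Let $\psi(t)=t-t^{p+1}$, a concave function. By (2),
$$\delta\ge E[\mathbf 1_s(1-\pi_x)]\ge\psi(\sigma_s)\quad\text{for every active }s.\tag{4}$$

We claim that $D\le\delta/3$. With $\sigma$ as in (3),
$$D(1-\sigma^{p-1})+\delta\sigma^{p-1}\le\sigma^{p-1}(1-\sigma),$$
which implies $\sigma<1$. Suppose $D>\delta/3$. Then $\delta(1+2\sigma^{p-1})<3\sigma^{p-1}(1-\sigma)$. By (4), $\delta\ge\sigma(1-\sigma^2)$, and so
$$(1+\sigma)(\sigma^{2-p}+2\sigma)<3.$$
Put $\sigma=t^2$ with $t>0$. As $p\ge5/2$, we obtain $(1+t^2)(1+2t^3)<3t$. But the left side is convex for $t\ge0$, and its tangent at $t=1/2$ is the line $25t/8$. This contradiction proves the claim. Hence
$$Q\le1-\tfrac23\delta<1.\tag{5}$$

Now let $s$ be any active set. From $\sigma_s<Q$, (4) and (5) we get $\psi(\sigma_s)<\frac32(1-\sigma_s)$. Since $(3/4)^p<1/2$, we have $\psi(3/4)>3/8$. Together with $\psi(1)=0$ and concavity, this gives $\psi(t)\ge\frac32(1-t)$ on $[3/4,1]$. So $\sigma_s<3/4$.

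Suppose that $2/3<\sigma_s<3/4$. As $p>2.6$, we have $\psi(2/3)>0.43$ and $\ell\le\frac5{13}(\frac8{13})^{8/5}<0.18$. By concavity $\delta\ge\psi(\sigma_s)>3/8$, so (5) gives $Q<3/4$. Then by (3),
$$D\le Q^p\varphi(\sigma/Q)\le\ell Q^p<0.09.$$
On the other hand, $D=Q-1+\delta>\sigma_s-1+\psi(\sigma_s)$. The last expression is concave in $\sigma_s$ and exceeds $0.09$ at both $2/3$ and $3/4$, a contradiction. ∎

**Theorem 12.** *If $\lambda\le\lambda_0$, an allocation $x$ that maximizes welfare subject to $\lambda$-AFS has $\mathbf{WL}(x)\le\Lambda(\lambda)$.*

*Proof.* We first record that
$$\alpha^{p-1}(1-\beta)(\beta-\alpha)\le\Lambda(\lambda)\,\beta\qquad\text{whenever }0\le\alpha\le\beta\text{ and }\alpha+\beta\le1.\tag{6}$$
Indeed, with $\alpha=\beta t$ the left side is $\beta\,\varphi(\beta)\varphi(t)$. Consider a maximizer of $\varphi(\beta)\varphi(t)$ over $[0,1]^2$ subject to $\beta(1+t)\le1$. It lies in $(0,1)^2$. If the constraint were slack, it would be the critical point $\beta=t=1-\lambda$, which is impossible since $(1-\lambda)(2-\lambda)\ge1$ for $\lambda\le\lambda_0$. So $\alpha+\beta=1$ at the maximizer, and the maximum is $\Lambda(\lambda)$.

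Let $y$ maximize welfare, and put
$$V=E[z\pi_y],\qquad R=Q-W^*,\qquad a_s=E[\mathbf 1_s(1-\pi_y)].$$
Weighted optimality of $x$ gives $R\ge V\ge0$. Also $0\le a_s\le\min\{\sigma_s,1-W^*\}$ and $V=\sum_s\mu_s(\sigma_s-a_s)$. By (2),
$$D-\tfrac34V\le\sum_s\mu_s\Big(\sigma_s^{p+1}-\tfrac34(\sigma_s-a_s)\Big).\tag{7}$$

The derivative of $H(t)=t^{p+1}(1-t)$ on $[0,1]$ is largest at $t=p/(p+2)$, where it equals $(1+2/p)^{-p}\le1/4$. Since $\sigma_s\le2/3$ by Lemma 11,
$$H(\sigma_s)-H(a_s)\le\tfrac14(\sigma_s-a_s)\le\tfrac34(1-\sigma_s)(\sigma_s-a_s).$$
Dividing by $1-\sigma_s$ and using $a_s\le\sigma_s<Q<1$,
$$\sigma_s^{p+1}-\tfrac34(\sigma_s-a_s)\le a_s^{p+1}\,\frac{1-a_s}{1-\sigma_s}\le a_s^{p+1}\,\frac{Q-a_s}{Q-\sigma_s}.$$
Substitute this into (7) and apply Lemma 9 with $h=1-\pi_y$. For the value $a$ among the $a_s$ that maximizes $a^{p-1}(Q-a)$, we get
$$D-\tfrac34V\le(1-W^*)\,a^{p-1}(Q-a).\tag{8}$$

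We claim that the right side of (8) is at most $\Lambda(\lambda)W^*+R/4$.

- If $a\le W^*$, write $Q-a=(W^*-a)+R$. The first part contributes at most $\Lambda(\lambda)W^*$, by (6) with $(\alpha,\beta)=(a,W^*)$. The second contributes at most $(1-W^*)W^*R\le R/4$.
- If $a>W^*$, then $(1-a)R-(1-W^*)(Q-a)=(a-W^*)(1-Q)\ge0$. So the right side of (8) is at most $a^{p-1}(1-a)R\le R/4$.

Therefore
$$W^*-W(x)=D-R\le D-\tfrac34V-\tfrac14R\le\Lambda(\lambda)W^*.\qquad∎$$

Together with Proposition 3, Theorem 8 and Section 4.2, this completes the proof of Theorem 5.

## 5 Discussion

The guarantee $\lambda$-AFS is much cheaper than the rules that first provided it suggest. For fixed $\lambda<1$ it is compatible with a constant fraction of the optimal welfare, while the fraction that a CTR can secure vanishes as $m$ grows. The proof of Theorem 6 shows why. A function $f$ that is steep enough to protect a lone agent against a few large groups must overfund lone agents when there are many of them. Fitting one parameter to the profile removes this difficulty. The dependence on $m$ returns only in the limit of exact AFS: by Theorem 5, in both models $1-P(\lambda)\sim2(1-\lambda)\ln\frac1{1-\lambda}$ as $\lambda\uparrow1$.

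We have not determined the overlap price exactly for every $\lambda>\lambda_0$. An agent who spreads her ideal distribution over $d$ alternatives can give each only $1/d$, and this limits the ratios $q/d$ available in Lemma 7. The remaining relative gap is below $17\%$, and below $0.4\%$ for $\lambda\ge0.6$. We also do not know whether the price can be attained together with Participation, which CTRs satisfy [12].
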